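\documentclass[prd,aps,twocolumn,amsmath,amssymb,floatfix,nofootinbib]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ec}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\eql}[1]{\label{eq:#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\DP}{\Delta\Psi}

\begin{document}

\title{A Short Derivation of the Parameter Scatter Caused by Covariance Estimator Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dodelson and Schneider found that noise in the covariance matrix of $N_b$ bands increases the variance of $N_p$ fitted parameters by an amount proportional to $N_b-N_p$. We give a short proof of their formula under its general hypothesis. The extra variance is exactly a sum of $N_b-N_p$ squares, one for each combination of the data that carries no information about the parameters, and the formula can be read off from any one of them. For $N_s$ Gaussian simulations, one orthogonal projection gives the mean of each square to all orders. This yields the classical factor $(N_s-2)/(N_s-N_b+N_p-2)$, and with it the rule $1+N_b/N_s$, without the theory of the Wishart distribution.
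\end{abstract}

\maketitle

\section{Introduction}

Galaxy surveys often take the covariance matrix of their measurements from a finite set of simulations. The fit then uses slightly wrong weights, and the best-fit parameters scatter by more than the Fisher matrix predicts. The standard formula for the excess is due to Dodelson and Schneider~\cite{DS}.

To state it, let $y$ be the data in $N_b$ bands minus their true mean. Its covariance $C^t$ is positive definite, with inverse $\Psi^t$. Measure the $N_p<N_b$ parameters $p$ from their true values, and let $D$ be the $N_b\times N_p$ matrix of derivatives of the predictions, assumed to have rank $N_p$. The Fisher matrix is $F=D^T\Psi^tD$. As in Ref.~\cite{DS}, the predictions are linearized, so the estimator $\hat p$ minimizes
\be
\chi^2(p)=(y-Dp)^T\,\Psi\,(y-Dp).\eql{chi}
\ee
The estimated precision matrix $\Psi=\Psi^t+\DP$ is symmetric and positive definite, does not vary with $p$, and is independent of $y$. Suppose that its errors obey
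\be
\av{\DP_{ij}\DP_{kl}}=A\Psi^t_{ij}\Psi^t_{kl}
+B(\Psi^t_{ik}\Psi^t_{jl}+\Psi^t_{il}\Psi^t_{jk})\eql{hyp}
\ee
for some constants $A$ and $B$. The main result of Ref.~\cite{DS} is that the terms of second order in $\DP$ add
\be
\av{\hat p\hat p^T}\big|_{\rm s.o.}=B\,(N_b-N_p)\,F^{-1}\eql{DS}
\ee
to the ideal covariance $F^{-1}$. For $N_s$ Gaussian simulations with $N_s\gg N_b\gg N_p$, every variance therefore grows by a factor close to $1+N_b/N_s$.

Ref.~\cite{DS} obtained \ec{DS} by expanding the estimator to second order, squaring it, and contracting the surviving terms with \ec{hyp}. The Gaussian conclusion also used the inverse Wishart moments given in Refs.~\cite{Hartlap,Taylor}. Ref.~\cite{Percival} follows the same expansion, and Ref.~\cite{Philcox} (their Appendix~B) gives a related perturbative calculation of the shift in the best fit. The work closest to ours is that of Toussaint and Freeman~\cite{TF}, who studied fits to Gaussian samples. The basis used below and Eqs.~(\ref{eq:phat}) and (\ref{eq:normal}) appear there; they then computed the first terms of a series in $1/N_s$ by summing Wick contractions. The exact Gaussian variance is much older. It belongs to the theory of growth curves~\cite{Rao,Williams,GA}, where the fit is treated as a regression on the combinations of data that do not depend on the parameters. The usual derivation there ends by invoking the mean of an inverse Wishart matrix.

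Here we apply that basis to the general hypothesis (\ref{eq:hyp}), and we compute the variance before making any expansion. The excess is then a sum of squares, so the estimator is needed only to first order and nothing has to cancel. The same squares can be averaged one at a time in the Gaussian case, which makes the inverse Wishart moments unnecessary. The formulas are known; what we offer is the shorter proof.

\section{Two-Band Example}\label{sec:toy}

Take two uncorrelated measurements $u$ and $v$ of unit variance. The first measures a parameter $p$ whose true value is zero. The second has mean zero whatever $p$ is, so we call it a \emph{null mode}. Minimizing
\be
\chi^2=\Psi_{11}(u-p)^2+2\Psi_{12}(u-p)v+\Psi_{22}v^2
\ee
gives
\be
\hat p=u+Kv,\qquad K=\Psi_{12}/\Psi_{11}.
\ee
With the true weights, $K=0$ and the fit ignores $v$. With estimated weights, the fit corrects $u$ for a correlation that is not there, and the variance becomes $1+K^2$. To lowest order $K=\DP_{12}$, whose mean square is $B$ by \ec{hyp}. So one null mode costs $B$. The general problem has $N_b-N_p$ null modes, and we now show that each costs the same.

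\section{Parameter Scatter in the General Case}\label{sec:general}

The columns of $DF^{-1/2}$ are orthonormal in the inner product defined by $\Psi^t$. Complete them to an orthonormal basis, the columns of a square matrix $E$, so that $E^T\Psi^tE=I$. Change variables to
\be
y'=E^{-1}y,\qquad p'=F^{1/2}p,\qquad \Psi'=E^T\Psi E,
\ee
and drop the primes. The data now have covariance $I$, the prediction is $(p,0)$, and \ec{hyp}, contracted with $E$ on each index, holds with $\Psi^t_{ij}=\delta_{ij}$. A parameter covariance equal to $I$ in these variables equals $F^{-1}$ in the original ones.

Split $y=(u,v)$, where $u$ holds the first $N_p$ components and $v$ holds the $m=N_b-N_p$ null modes. Greek indices label the former, and $j,k$ now label the latter. At the minimum of $\chi^2$ we have $\Psi_{uu}(u-\hat p)+\Psi_{uv}v=0$, or
\be
\hat p=u+Kv,\qquad K=\Psi_{uu}^{-1}\Psi_{uv}.\eql{phat}
\ee
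Since $u$ and $v$ are uncorrelated, with mean zero and unit covariance, the estimator is unbiased at fixed $\Psi$ and has covariance
\be
\av{\hat p\hat p^T}_y=I+KK^T.\eql{squares}
\ee

Now $K=(I+\DP_{uu})^{-1}\DP_{uv}=\DP_{uv}+O(\DP^2)$. So \ec{squares} has no term linear in $\DP$, and its quadratic term has elements $\sum_j\DP_{\alpha j}\DP_{\beta j}$. Because $j$ differs from both $\alpha$ and $\beta$, \ec{hyp} gives
\be
\av{\DP_{\alpha j}\DP_{\beta j}}=B\,\delta_{\alpha\beta}
\quad\mbox{for each }j.\eql{entry}
\ee
Adding these $m$ equal terms and returning to the original parameters,
\be
\av{\hat p\hat p^T}\big|_{\rm s.o.}=B\,(N_b-N_p)\,F^{-1}.
\ee
This is \ec{DS}, and its proof is complete. The data need not be Gaussian, and the only part of \ec{hyp} that we used is \ec{entry}.

For comparison, the two terms in the expansion of Ref.~\cite{DS} average to $[A+B(N_b+1)]F^{-1}$ and $-[A+B(N_p+1)]F^{-1}$. There, both the absence of $A$ and the factor $N_b-N_p$ come from a cancellation. Here $A$ never enters, and $N_b-N_p$ is the number of terms in a sum.

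\subsection{Gaussian simulations}\label{sec:gauss}

Now let $\Psi$ come from $N_s>N_b$ independent Gaussian simulations with a common mean and covariance $C^t$. In the basis above, list the $N_s$ simulated values of component $i$, subtract their average, and call the resulting vector $z_i$. Subtracting the average is an orthogonal projection. The $z_i$ are therefore independent standard Gaussian vectors in a space of dimension $N_s-1\ge N_b$, and they are linearly independent with probability one. The sample covariance is proportional to the matrix $S$ of their dot products, so
\be
\Psi S=cI\eql{inverse}
\ee
for a normalization constant $c>0$.

The only integrals we need are those for a standard Gaussian vector $g$ in $d$ dimensions:
\be
\av{|g|^{-2}}=\frac1{d-2},\qquad
\av{|g|^{-4}}=\frac1{(d-2)(d-4)},\eql{radial}
\ee
valid for $d>2$ and $d>4$ respectively. They are the ratios $J_{d-2}/J_d$ and $J_{d-4}/J_d$, where $J_d=\int_0^\infty t^{d-1}e^{-t^2/2}dt$, and integration by parts gives $J_d=(d-2)J_{d-2}$.

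The $uv$ block of \ec{inverse} says that $S_{uv}+KS_{vv}=0$, that is,
\be
\Big(z_\alpha+\sum_kK_{\alpha k}z_k\Big)\cdot z_j=0
\quad\mbox{for every }j.\eql{normal}
\ee
Let $e_j$ be the part of $z_j$ orthogonal to the other $m-1$ null-mode vectors $z_k$; this is the Frisch--Waugh device for isolating one regression coefficient~\cite{FW}. Since $e_j$ is a combination of null-mode vectors, it can replace $z_j$ in \ec{normal}. Only $k=j$ then survives in the sum, leaving
\be
K_{\alpha j}=-\frac{z_\alpha\cdot e_j}{|e_j|^2}.\eql{slope}
\ee
The $z_\alpha$ are independent of $e_j$. With the other null-mode vectors held fixed, $e_j$ is a standard Gaussian vector in $(N_s-1)-(m-1)=N_s-m$ dimensions. Averaging first over the $z_\alpha$ and then over $e_j$ gives, for $N_s>m+2$,
\be
\av{K_{\alpha j}K_{\beta j}}=\delta_{\alpha\beta}\av{|e_j|^{-2}}
=\frac{\delta_{\alpha\beta}}{N_s-m-2}.\eql{Ksq}
\ee
Once more there are $m$ equal terms in \ec{squares}, so
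\be
\av{\hat p\hat p^T}=\left[1+\frac{N_b-N_p}{N_s-N_b+N_p-2}\right]F^{-1}.\eql{exact}
\ee
For $N_s\gg N_b\gg N_p$ the bracket reduces to $1+N_b/N_s$, which is the Gaussian conclusion of Ref.~\cite{DS}.

\ec{exact} is the growth curve formula mentioned in the Introduction. It holds to all orders and for every $c$. The condition $N_s>m+2$ excludes only the case $N_p=1$, $N_s=N_b+1$, where $\av{|e_j|^{-2}}$ diverges and the variance is infinite. As a check, the bracket expands at fixed $m$ as $1+m/N_s+m(m+2)/N_s^2+\cdots$, which agrees with the series in Eq.~(33) of Ref.~\cite{TF}.

\subsection{Gaussian value of $B$}

We reached $1+N_b/N_s$ without knowing $B$. The value that Ref.~\cite{DS} takes from Ref.~\cite{Taylor} also follows from the same projection. Put $\nu=N_s-N_b$ and assume $\nu>4$.

The distribution of $\Psi$ does not depend on how we divide the components between $u$ and $v$. We may therefore apply \S\ref{sec:gauss} with only the first component in $u$. Then $\Psi_{12}=\Psi_{11}K_{12}$, and \ec{Ksq} gives $\av{K_{12}^2}=1/(\nu-1)$. By \ec{normal}, the vector $r=z_1+\sum_{k>1}K_{1k}z_k$ is the part of $z_1$ orthogonal to $z_2,\dots,z_{N_b}$. The first diagonal element of \ec{inverse} reads $\Psi_{11}\,r\cdot z_1=c$, so
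\be
\Psi_{11}=c/|r|^2 .
\ee

Hold $z_2,\dots,z_{N_b}$ fixed. Then $r$ is a standard Gaussian vector in $\nu$ dimensions. It is independent of $K_{12}$, which by \ec{slope} involves only the part of $z_1$ inside the span of the fixed vectors. Hence \ec{radial} gives
\be
\av{\Psi_{11}}=\frac c{\nu-2},\quad
\av{\Psi_{12}^2}=\frac{c^2}{(\nu-2)(\nu-4)}\,\frac1{\nu-1}.
\ee
Permuting the $z_i$ gives the same values for all diagonal and all off-diagonal elements. Reversing the sign of one $z_i$ shows that off-diagonal elements have mean zero, and that $\av{\Psi_{\alpha j}\Psi_{\beta j}}=0$ when $\alpha,\beta,j$ are distinct. So $\Psi$ is unbiased when $c=\nu-2$, the normalization of Ref.~\cite{Hartlap}. With that choice \ec{entry}, and therefore \ec{DS}, holds with
\be
B=\frac{N_s-N_b-2}{(N_s-N_b-1)(N_s-N_b-4)}.\eql{B}
\ee

\subsection{Survey examples}

The ratio of the second-order excess to the exact excess in \ec{exact} is
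\be
B\,(\nu+N_p-2)=\left(1+\frac2{\nu-4}\right)\left(1+\frac{N_p-1}{\nu-1}\right).
\ee
For Gaussian simulations, the second-order formula thus always overestimates the scatter. It is accurate whenever $N_s-N_b\gg N_p$, even if $N_b/N_s$ is not small. Table~\ref{tab:surveys} shows how little the two differ for the surveys considered in Ref.~\cite{DS}.

\begin{table}[ht]
\caption{\label{tab:surveys}Excess variance for one fitted parameter, assuming Gaussian simulations. The values of $N_s$ and $N_b$ are from Ref.~\cite{DS}.}
\begin{center}
\begin{tabular}{lcccc}
\hline\hline
Survey & $N_s$ & $N_b$ & Second order & Exact\\
\hline
BOSS     & 600  & 41 & 7.19\%  & 7.17\%\\
DLS      & 1000 & 60 & 6.30\%  & 6.28\%\\
CFHTLenS & 184  & 24 & 14.65\% & 14.47\%\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}

An estimated covariance matrix mixes the $N_b-N_p$ null modes of the data into the best fit, and their contributions add in quadrature. Under the general hypothesis (\ref{eq:hyp}), each mode adds $BF^{-1}$ at second order, which is the Dodelson--Schneider formula. For Gaussian simulations, each adds exactly $F^{-1}/(N_s-N_b+N_p-2)$.

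Like the original result, the proof assumes a linearized model and weights that depend neither on the parameters nor on the data. Within that setting, \ec{squares} holds for any covariance estimator. The scatter from a shrinkage estimator or from non-Gaussian simulations can therefore be found by computing the single average $\av{KK^T}$.

\begin{thebibliography}{10}

\bibitem{DS}
S.~Dodelson and M.~D.~Schneider, \emph{The effect of covariance estimator error on cosmological parameter constraints}, Phys.\ Rev.\ D \textbf{88}, 063537 (2013), arXiv:1304.2593.

\bibitem{Hartlap}
J.~Hartlap, P.~Simon, and P.~Schneider, Astron.\ Astrophys.\ \textbf{464}, 399 (2007), arXiv:astro-ph/0608064.

\bibitem{Taylor}
A.~Taylor, B.~Joachimi, and T.~Kitching, Mon.\ Not.\ R.\ Astron.\ Soc.\ \textbf{432}, 1928 (2013), arXiv:1212.4359.

\bibitem{Percival}
W.~J.~Percival, O.~Friedrich, E.~Sellentin, and A.~Heavens, Mon.\ Not.\ R.\ Astron.\ Soc.\ \textbf{510}, 3207 (2022), arXiv:2108.10402.

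\bibitem{Philcox}
O.~H.~E.~Philcox, M.~M.~Ivanov, M.~Zaldarriaga, M.~Simonovi\'c, and M.~Schmittfull, Phys.\ Rev.\ D \textbf{103}, 043508 (2021), arXiv:2009.03311.

\bibitem{TF}
D.~Toussaint and W.~Freeman, \emph{Sample size effects in multivariate fitting of correlated data}, arXiv:0808.2211 (2008).

\bibitem{Rao}
C.~R.~Rao, \emph{Least squares theory using an estimated dispersion matrix and its application to measurement of signals}, in Proc.\ Fifth Berkeley Symposium on Mathematical Statistics and Probability, Vol.~1 (1967), p.~355.

\bibitem{Williams}
J.~S.~Williams, \emph{The variance of weighted regression estimators}, J.\ Am.\ Stat.\ Assoc.\ \textbf{62}, 1290 (1967).

\bibitem{GA}
J.~E.~Grizzle and D.~M.~Allen, \emph{Analysis of growth and dose response curves}, Biometrics \textbf{25}, 357 (1969).

\bibitem{FW}
R.~Frisch and F.~V.~Waugh, \emph{Partial time regressions as compared with individual trends}, Econometrica \textbf{1}, 387 (1933).

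\end{thebibliography}

\end{document}
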